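# The Exact Tradeoff between Accuracy, Top-$k$ Robustness and Shared Randomness in Interpretation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certificates for top-$k$ robustness, such as that of Rényi-Robust-Smooth, depend on the image and become void near ties. We determine how much robustness any interpretation method can guarantee at every image. Our setting is an object of at least $K\ge k$ pixels on a black background, in an image of $n$ pixels. There are three findings. First, a deterministic method with pointing-game accuracy $\gamma$ and top-$k$ robustness $\beta$ must satisfy $\beta+\gamma\le 1+k/(n-K)$. This holds for arbitrarily small attacks in every $\ell_d$-norm, and neither fresh noise nor unlimited computation helps. Second, randomness shared by the clean and attacked runs does help, and we give a formula for the best robustness with $M$ shared seeds, for every $\gamma$ and $M$. Third, a polynomial-time method attains this formula up to $\varepsilon+O(\sqrt{\ln n/k})$ against $\ell_\infty$-attacks whose size depends only on $\varepsilon$, $M$ and $k/n$. The impossibility proof uses the Borsuk–Ulam theorem. The construction uses a deterministic rounding that preserves, at all nearby pairs of inputs, the overlap of two independent random roundings.

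**Keywords:** Interpretation, Robustness, Lower Bounds, Borsuk–Ulam Theorem, Rounding

## 1. Introduction

An interpretation map tells a user which pixels mattered to a prediction. An imperceptible perturbation can replace most of the highlighted pixels without changing the prediction [3]. Liu, Chen, Liu, Xia and Gan [1] defend against this with Rényi-Robust-Smooth, which lets noisy copies of the image vote on the pixels. They measure *robustness* by the fraction of the top $k$ pixels that survive an attack, and *accuracy* by the fraction that lie on the object. In their experiments both measures improve on Sparsified SmoothGrad [2].

The certificates of [1, 2] need a gap between the scores above and below rank $k$. It is not clear that a gap should be necessary. Top-$k$ robustness allows some pixels to change, so a better method might pass through a tie by exchanging pixels a few at a time.

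**A Motivating Example.** Let $n=2k$. Take an image whose left half is white and whose right half is slightly darker, and let the attacker exchange the two shades. A method that ranks brighter pixels higher loses its entire top-$k$ set. Now ask only that a method never highlight a black pixel when at least half the image is white. Our results show that, as $k\to\infty$, the best deterministic method keeps exactly $3/4$ of its top-$k$ set in the worst case. If $k$ and the object are both small fractions of the image, the best guarantee drops to about $k/n$, the overlap of two unrelated random sets. This leads to our question.

**At a given accuracy, how much top-$k$ robustness can be guaranteed at every image?**

**Our main contribution** is the answer (Theorem 1), which is asymptotically exact whenever $k\gg\ln n$. Suppose the method has accuracy $\gamma$, and may draw one of $M$ seeds and use it on both the clean and the attacked image. The optimal robustness is

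$$
\beta^*=1-\max_{r\in\{1,\dots,M\}}\ \frac{r}{Mk}\,\Psi\!\left(\frac{n-K}{r}-(1-\gamma)k\right),\tag{1}
$$

where

$$
\Psi(W)=\begin{cases}0,&W\le 0,\\ W/4,&0\le W\le 2\gamma k,\\ \gamma k-(\gamma k)^2/W,&W\ge 2\gamma k.\end{cases}
$$

The case $M=1$ includes Rényi-Robust-Smooth with any noise distribution, scoring vector and number of samples. The matching construction can also be placed on top of the smoothed scores of an arbitrary network (Corollary 5).

**Related Works.** The certificates in [1, 2] and the pixel-level certificates in [4] are computed image by image. Fokkema et al. [5] show that continuous attributions cannot always provide recourse, and Caraker et al. [6] rule out faithful, stable and complete rankings under collinearity. These results concern requirements other than partial overlap under input attacks. Stable selection has also been obtained by changing the output, to a set with more than $k$ elements [7] or to a lottery [8].

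The closest techniques come from rounding and replicability. There, Sperner-type and Borsuk–Ulam-type theorems bound the *number* of outputs that occur near some input [9–12], and this number governs the shared randomness needed for *identical* outputs [10, 13]. We take the use of topology against stability from that literature. Counting outputs does not settle our question, because many distinct $k$-sets can be nearly equal. We instead force many pixels to be undecided at once.

Giving different seeds disjoint threshold windows is the familiar shifting idea of Saks and Zhou [15]. Bendersky and Grbić [14] give connectivity bounds for Vietoris–Rips complexes of the hypercube, which become large slightly above half the diameter. This suggests that a rounding such as Theorem 4 should exist, but provides neither an attack size nor an algorithm. To our knowledge, neither direction of (1) was known, even for $M=1$ and $\gamma=1$.

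## 2. Preliminaries

Fix integers $1\le k\le K\le n$ with $n\ge2$, and $0\le a<k$. Put
$$h=k-a,\qquad \gamma=h/k,\qquad N=n-K.$$
We write $[n]=\{1,\dots,n\}$, $y_+=\max(y,0)$ and $\operatorname{clip}(y)=\min(1,y_+)$. Operations on vectors are coordinatewise.

**Images and Attacks.** The images are
$$\mathcal X=\{x\in[0,1]^n:\ \text{at least }K\text{ coordinates of }x\text{ equal }1\}.$$
The *background* of $x$ is $Z(x)=\{i:x_i=0\}$, and all other pixels form the object. Consider the classifier that reports an object when the score $\frac12\|x\|_2^2$ exceeds $K/4$. Its Simple Gradient map is $x$ itself, and its label is constant on $\mathcal X$. So every perturbation within $\mathcal X$ is an interpretation attack in the sense of [1].

**Methods and Seeds.** We identify an interpretation with its top-$k$ set. An *$M$-seed method* draws $j\in[M]$ from a fixed distribution and, on input $x$, returns a $k$-set $S_j(x)\subseteq[n]$. It may also use fresh coins, which are independent between calls. We make no assumption on its continuity or running time.

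**Definition 1 (Accuracy).** A method is *$\gamma$-accurate* if $\mathbb E|S_j(x)\cap Z(x)|\le a$ for every $j\in[M]$ and $x\in\mathcal X$. The expectation is over the fresh coins.

**Definition 2 (Robustness Everywhere).** A method is *$\beta$-top-$k$ robust everywhere* to $\ell_d$-attacks of size $L$ if
$$\mathbb E\,|S_j(x)\cap S_j(x')|\ge\beta k\qquad\text{for all }x,x'\in\mathcal X\text{ with }\|x-x'\|_d\le L.$$
The expectation is over the common seed $j$ and the fresh coins of the two calls.

For deterministic methods, these are the top-$k$ pointing game and Definition 1 of [1], required at every image.

**Fractional Sets.** A *fractional $k$-set* is a vector $q\in[0,1]^n$ with $\|q\|_1=k$. Two independent random sets with marginals $q$ have expected overlap $\|q\|_2^2$. This falls short of $k$ by
$$\operatorname{var}(q)=\sum_i q_i(1-q_i).$$
The function $\Psi$ is nondecreasing and $\frac14$-Lipschitz, and it is concave on $[0,\infty)$. For $W>0$ it equals $\max_{0\le s\le h}(s-s^2/W)$. By Cauchy–Schwarz,
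$$\sum_{i\in I}q_i(1-q_i)\le\Psi(|I|)\qquad\text{whenever }\sum_{i\in I}q_i\le h.\tag{2}$$

**Prefixes.** For $y\in[0,1]^n$ and $s\in\mathbb R$, the first $s$ units of mass of $y$ form the vector
$$P(y,s)_i=\min\Big\{y_i,\ \Big(s-\sum_{l<i}y_l\Big)_+\Big\}.$$
Its total mass is $\min(\|y\|_1,s_+)$, and $P(y,s)_i\in\{0,y_i\}$ for all but at most one $i$. Moreover,
$$\|P(y,s)-P(y',s')\|_1\le 2\|y-y'\|_1+|s-s'|.\tag{3}$$
Indeed, $P$ is monotone in $s$, so changing $s$ costs at most $|s-s'|$. Changing one $y_i$ by $\delta$ leaves earlier coordinates alone. It changes coordinate $i$, and the mass available to later coordinates, by at most $|\delta|$ each.

## 3. The Anchor-and-Round Method

The method first computes a fractional $k$-set with small variance and then rounds it. Choose a precision $J\in[n]$ and set
$$
\theta=\frac1J,\qquad T=\lceil n\log_2(4J+4)\rceil,\qquad b=\Big\lceil\sqrt{3k\ln(2T+4)}\Big\rceil,\qquad L_0=\frac{\theta^3k}{68Mn}.
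$$
Note that $b=O(\sqrt{k\ln n})$.

Fix $R=\lfloor n/k\rfloor$ disjoint blocks $B_1,\dots,B_R\subseteq[n]$ of size $k$. The *darkness* of block $c$ is
$$D_c(x)=\sum_{i\in B_c}(1-2x_i)_+.$$
It is at least the number of black pixels in $B_c$, and at most the number with $x_i<1/2$. Put $\omega=\theta k/(2M)$, and give seed $j$ the threshold $\tau_j=a-2(j-1)\omega$.

**Algorithm 1: Anchor-and-Round**

*Inputs:* an image $x\in\mathcal X$ and a uniformly random seed $j\in[M]$.

1. Let $\rho=k\min\{1,\ \min_c|D_c(x)-\tau_j|/\omega\}$.
2. Let $e=P(\mathbf 1_{B_c},\rho)$ for the first $c$ with $D_c(x)<\tau_j$. If there is no such $c$, let $e=0$.
3. Let $f=e+P(\mathbf 1-e,\ a-\|e\|_1)$.
4. Let $p_i=\operatorname{clip}\big(M(2x_i-1)-j+1\big)$ for each $i$.
5. Let $q^j(x)=f+P\big((p-f)_+,\ k-\|f\|_1\big)$.
6. Output $S_j(x)=\operatorname{Round}(q^j(x),Z(x))$.

Steps 1 and 2 anchor the output in a block with few black pixels. The anchor shrinks to nothing before the choice of block changes. Step 3 pads it to mass $a$, and steps 4 and 5 complete it with bright pixels.

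The rounding uses a fixed table $u\in(0,1]^{T\times n}$. The table is part of the description of the method and is known to the attacker. Row $t$ turns a vector $y$ into the set $A_t(y)=\{i:u_{t,i}\le y_i\}$. Call $(q,Z)$ *admissible* if $q$ is a fractional $k$-set, $\sum_{i\in Z}q_i\le a$ and $|Z|\le n-k$.

**Algorithm 2: Round**

*Input:* an admissible pair $(q,Z)$.

1. Let $v=\theta\lfloor q/\theta\rfloor$, $v^{(1)}=(v-\theta)_+$ and $v^{(2)}=(v-2\theta)_+$.
2. Find the first row $t$ that passes all of these tests:
   - (T1) $|A_t(v)|\le k+b$ and $|A_t(v)\cap Z|\le a+b$.
   - (T2) $\sum_{i\in A_t(v^{(2)})}v^{(2)}_i\ge\|v^{(2)}\|_2^2-b$.
   - (T3) $|A_t(v)\cap A_s(v^{(1)})|\ge\sum_{i\in A_s(v^{(1)})}v_i-b$ for every $s<t$.
3. Let $A=A_t(v)$, or $A=\emptyset$ if no row passes.
4. Delete $\min(b,|A|)$ pixels from $A$, taking those in $Z$ first. Add pixels outside $Z$ until the size is $k$, and output the result.

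By (T1) and step 4, the output is always a $k$-set with at most $a$ pixels in $Z$. The key test is (T3). It compares a row with *all* earlier rows, including rejected ones, because a nearby input may accept one of them.

## 4. Anchor-and-Round with Optimal Robustness

**Theorem 1 (Exact Tradeoff).** Let $\beta^*$ be given by (1).

(i) Let $d\in[1,\infty]$ and $L>0$. If a $\gamma$-accurate $M$-seed method is $\beta$-top-$k$ robust everywhere to $\ell_d$-attacks of size $L$, then $\beta\le\beta^*+\frac1{4k}$. If $M=1$, then $\beta\le\beta^*$.

(ii) With probability at least $1-2^{-n}$, a uniformly random table has the following property. Algorithm 1 is $\gamma$-accurate, and for every $x\in\mathcal X$,
$$
\frac1M\sum_{j=1}^M\ \min_{\substack{x'\in\mathcal X\\ \|x-x'\|_\infty\le L_0}}\frac{|S_j(x)\cap S_j(x')|}{k}\ \ge\ \beta^*-10\theta-\frac{4b+1}{k}.
$$

The attacker in (i) does not know the seed, while the attacker in (ii) does. Part (ii) covers every $\ell_d$-norm, since $\|\cdot\|_\infty\le\|\cdot\|_d$. Algorithm 1 uses no fresh coins and takes $O(nT^2)$ arithmetic operations.

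We prove (i) in Section 4.1 and (ii) in Sections 4.2 and 4.3.

### 4.1. The Limit for All Methods

We use the Borsuk–Ulam theorem [16]: a continuous odd map from the sphere $\mathbb S^N$ to $\mathbb R^{N'}$, with $N'\le N$, has a zero.

**Lemma 2 (Simultaneous Ties).** Let $q^1,\dots,q^r:\mathcal X\to[0,1]^n$ be continuous, let $\lambda\in(0,1)$, and let $m\ge1$ be an integer with $rm\le N$. There is one image $x\in\mathcal X$ at which each $j\in[r]$ satisfies (A) or (B):

- (A) $q_i^j(x)\le\lambda$ for all $i\notin Z(x)$.
- (B) There are $m$ pixels $i$, each of which has $q^j_i(x)=\lambda$, or lies in $Z(x)$ and has $q_i^j(x)\ge\lambda$.

*Proof.* The vectors $(\pi(1),\dots,\pi(n))$, for real polynomials $\pi$ of degree at most $N$, form a subspace of dimension $N+1$. Let $\mathbb S^N$ be its unit sphere. Each $z\in\mathbb S^N$ has at most $N$ zero coordinates. Hence the $K$-th largest of the numbers $|z_i|$, denoted $\kappa(z)$, is positive. Define
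$$
y_i(z)=\frac{2|z_i|}{\kappa(z)},\qquad x_i(z)=\operatorname{clip}(y_i(z)-1),\qquad G^j_i(z)=\min\{y_i(z),\,q_i^j(x(z))\}.
$$
At least $K$ of the $y_i(z)$ are at least 2, so $x(z)\in\mathcal X$. Each $G_i^j$ is continuous and even, and vanishes when $z_i=0$. If $x_i(z)>0$, then $y_i(z)>1$ and $G_i^j(z)=q_i^j(x(z))$.

Fix $\eta>0$ and distinct levels $\lambda_1,\dots,\lambda_m\in(\lambda,\lambda+\eta)$. For $j\in[r]$ and $l\in[m]$, let $i^*$ be the first index with $G^j_{i^*}(z)>\lambda_l$, and put
$$
\Phi_{j,l}(z)=\operatorname{sign}(z_{i^*})\cdot\min_i|G_i^j(z)-\lambda_l|.
$$
If there is no such index, put $\Phi_{j,l}(z)=0$. When $i^*$ exists, $z_{i^*}\ne0$.

The function $\Phi_{j,l}$ is odd. It is continuous where the minimum vanishes, because the minimum bounds $|\Phi_{j,l}|$. Elsewhere the set $\{i:G_i^j>\lambda_l\}$ is locally constant, and if it is nonempty then $i^*$ and the sign are locally constant too. So $\Phi_{j,l}$ is continuous everywhere.

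By Borsuk–Ulam, the $rm$ functions have a common zero. At this zero, for each $j$ and $l$, either all $G_i^j$ are at most $\lambda_l$ or some $G_i^j$ equals $\lambda_l$. Thus, for each $j$, either $\max_iG_i^j\le\lambda+\eta$, or $m$ distinct coordinates of $G^j$ lie in $(\lambda,\lambda+\eta)$.

Let $\eta\to0$. Pass to a subsequence along which the zeros converge to some $z$, and along which the alternatives and index sets are constant. For each $j$, either $\max_iG_i^j(z)\le\lambda$, or $m$ coordinates of $G^j(z)$ equal $\lambda$. Recall that $G_i^j\le q_i^j$, with equality off the background. So the two cases give (A) and (B) at $x=x(z)$. ∎

*Proof of Theorem 1(i).* Choose an integer $Q\ge n/L$. For $x\in\mathcal X$, let $\xi(x)$ be the random image with independent coordinates in which coordinate $i$ equals $g\in\{0,1/Q,\dots,1\}$ with probability $(1-Q|x_i-g|)_+$. Coordinates equal to 0 or 1 do not move, so $\xi(x)\in\mathcal X$ and $Z(x)\subseteq Z(\xi(x))$. Any two outcomes differ by at most $1/Q$ in each coordinate, and hence by at most $L$ in $\ell_d$.

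For each fixed seed $j$, define
$$q_i^j(x)=\Pr[i\in S_j(\xi(x))].$$
This is continuous in $x$, because the probabilities of the finitely many grid images are continuous. Also $q^j(x)$ is a fractional $k$-set, and accuracy gives
$$\sum_{i\in Z(x)}q_i^j(x)\le a.\tag{4}$$

Fix $r\in[M]$ and number the seeds so that $1,\dots,r$ are the most likely. Their total probability is at least $r/M$. Put $m=\lfloor N/r\rfloor$ and $W=m-a$. We claim that some $x$ satisfies $\operatorname{var}(q^j(x))\ge\Psi(W)$ for all $j\le r$.

This is trivial if $W\le0$. Otherwise let $\lambda=\min\{1/2,h/W\}$, so that $\lambda W\le h$ and $\lambda(1-\lambda)W=\Psi(W)$. Take $x$ from Lemma 2, fix $j\le r$, and write $q=q^j(x)$.

In case (A), the object carries mass at least $h$ by (4). Therefore
$$\operatorname{var}(q)\ge(1-\lambda)h\ge\lambda(1-\lambda)W.$$

In case (B), each of the $m$ pixels that lies on the object contributes $\lambda(1-\lambda)$ to $\operatorname{var}(q)$. Each one in the background contributes $q_i(1-q_i)\ge\lambda(1-\lambda)(1-q_i)$. By (4),
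$$\operatorname{var}(q)\ge\lambda(1-\lambda)(m-a)=\lambda(1-\lambda)W.$$
This proves the claim.

Now let $\xi,\xi'$ be independent copies of $\xi(x)$, independent of the seed. Then
$$
\mathbb E|S_j(\xi)\cap S_j(\xi')|=\sum_{j}\Pr[j]\,\|q^j(x)\|_2^2\le k-\frac rM\Psi(W).
$$
Robustness applies to every outcome of $(\xi,\xi')$, so the left side is at least $\beta k$. Finally, $\Psi(W)\ge\Psi(N/r-a)-1/4$, with no loss when $r=1$. Taking the best $r$ completes the proof. ∎

The proof evaluates the method only on grid images. With $Q=255$, it gives the same bound for 8-bit images and attacks that change each pixel by at most one grey level.

### 4.2. The Fractional Output of Algorithm 1

In this subsection $q^j(x)$ is the vector from step 5 of Algorithm 1.

**Theorem 3 (Image → Fractional Set).** For all $x,x'\in\mathcal X$ and $j\in[M]$:

(i) The pair $(q^j(x),Z(x))$ is admissible.

(ii) If $\|x-x'\|_\infty\le L_0$, then $\|q^j(x)-q^j(x')\|_1\le\theta^2k$.

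(iii) $\frac1M\sum_{j}\operatorname{var}(q^j(x))\le(1-\beta^*)k+\frac{\theta k}4+\frac34$.

*Proof.* (i) We have $f\in[0,1]^n$ and $\|f\|_1=\max(a,\|e\|_1)\le k$. White pixels have $p_i=1$, so $\|(p-f)_+\|_1\ge K-\|f\|_1\ge k-\|f\|_1$. Hence $q^j$ has mass $k$, and $0\le q^j\le\max(f,p)\le1$.

Black pixels have $p_i=0$, so $q^j$ and $f$ agree on $Z(x)$. If $\|e\|_1\le a$, the whole mass of $f$ is $a$. Otherwise $f=e\le\mathbf 1_{B_c}$, and $B_c$ has at most $D_c(x)<\tau_j\le a$ black pixels. Finally, $|Z(x)|\le n-K\le n-k$.

(ii) Primes denote quantities computed from $x'$. Each darkness changes by at most $2kL_0$.

If step 2 chooses the same block at both images, or no block at either, then $\|e-e'\|_1\le|\rho-\rho'|\le2k^2L_0/\omega$. Otherwise some block $c$ is below $\tau_j$ at exactly one of the images. Then $|D_c(x)-\tau_j|+|D_c(x')-\tau_j|\le2kL_0$, so $\|e-e'\|_1\le\rho+\rho'\le2k^2L_0/\omega$. In both cases,
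$$\|e-e'\|_1\le4MkL_0/\theta.$$
Also $\|p-p'\|_1\le2MnL_0$. By (3), $\|f-f'\|_1\le4\|e-e'\|_1$, and
$$
\|q^j(x)-q^j(x')\|_1\le4\|f-f'\|_1+2\|p-p'\|_1\le\frac{64MkL_0}\theta+4MnL_0\le\theta^2k.
$$

(iii) Let $W_j$ be the number of pixels with $0<p_i<1$ under seed $j$. Such pixels have $1/2<x_i<1$, and no pixel is counted for two seeds.

The vector $e$ has at most one fractional coordinate. With at most one exception, $f_i\in\{e_i,1\}$. With at most one more, $q^j_i\in\{f_i,\max(f_i,p_i)\}$. So all but three of the fractional coordinates of $q^j$ have $f_i=0$ and $q_i^j=p_i$. There are at most $W_j$ of these, and their mass is at most $k-\|f\|_1\le h$. By (2),
$$\operatorname{var}(q^j)\le\Psi(W_j)+\tfrac34.\tag{5}$$

Call seed $j$ *settled* if $e$ is the indicator of a whole block. In that case $q^j=e$ has variance zero. Let $U$ be the set of unsettled seeds and $r=|U|$. We may assume $r\ge1$. Call a block *dark* if $D_c(x)\ge a-\theta k$.

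We claim that at least $\min(r,R)$ blocks are dark. This is clear if all blocks are dark. Otherwise, since every $\tau_j-\omega$ exceeds $a-\theta k$, step 2 finds a block for every seed. An unsettled seed then has $\rho<k$, so some darkness lies in $(\tau_j-\omega,\tau_j+\omega)$. These intervals are disjoint and lie above $a-\theta k$. They yield $r$ distinct dark blocks, which proves the claim.

A dark block has at least $a-\theta k$ pixels with $x_i<1/2$. At most $N$ pixels have $x_i<1$. Therefore
$$\sum_{j\in U}W_j\le N-\min(r,R)\,(a-\theta k).$$

If $r\le R$, the concavity, monotonicity and Lipschitz property of $\Psi$ give
$$\sum_{j\in U}\Psi(W_j)\le r\Psi(N/r-a)+r\theta k/4.$$

If $r>R$, we use $N\le n-k<Rk$, which gives $N/R-a<h$. Then
$$\sum_{j\in U}\Psi(W_j)\le\frac14\sum_{j\in U}W_j\le\frac R4\Big(\frac NR-a\Big)+\frac{R\theta k}4\le R\Psi(N/R-a)+\frac{R\theta k}4.$$

Since $\min(r,R)\in[M]$, both bounds are at most $M(1-\beta^*)k+M\theta k/4$. Summing (5) over $U$ and dividing by $M$ proves (iii). ∎

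### 4.3. From Fractional Sets to Top-$k$ Sets

Section 4.1 bounds the robustness of a method by the overlap $\|q\|_2^2$ of independent samples. The next theorem shows that one deterministic rule nearly achieves this overlap at every nearby pair. Its proof is in Appendix A.

**Theorem 4 (Fractional Set → Top-$k$ Robustness).** Suppose $b\le k$. With probability at least $1-2^{-n}$, a uniformly random table has the following property. For all admissible $(q,Z)$ and $(q',Z')$ with $\|q-q'\|_1\le\theta^2k$,
$$|\operatorname{Round}(q,Z)\cap\operatorname{Round}(q',Z')|\ge\|q\|_2^2-9\theta k-4b.$$

*Proof of Theorem 1(ii).* Accuracy follows from Theorem 3(i) and the remark after Algorithm 2. If $b>k$, the claimed lower bound is negative. Otherwise, Theorems 3(ii) and 4 show that under seed $j$ every attack of size $L_0$ leaves an overlap of at least
$$k-\operatorname{var}(q^j(x))-9\theta k-4b.$$
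Average over $j$ and apply Theorem 3(iii). ∎

## 5. Consequences

### 5.1. Accuracy-Robustness Tradeoff

Let $M=1$ and $N\ge k$. Since $\Psi(W)\ge h-h^2/W$ for all $W>0$, Theorem 1(i) gives
$$\beta+\gamma\le1+\frac{\gamma^2k}{N-a}\le1+\frac{k}{n-K}.$$
For $0<N<k$ the final bound is trivial.

A naive method already reaches $\beta+\gamma=1$. It always reports the same $a$ pixels, and adds the $h$ brightest of the others. So when $k\ll n-K$, no method without shared randomness is appreciably better than this in the worst case.

### 5.2. Randomness-Robustness Tradeoff

Let $w=N/(Mk)$. Appendix B shows that
$$\beta^*=1-\gamma+\frac{\gamma^2}{w-1+\gamma}\qquad\text{if }w\ge1+\sqrt\gamma.$$
For smaller $w$,
$$\beta^*\ge1-\frac{\gamma\,w}{(1+\sqrt\gamma)^2},$$
with equality when $N/((1+\sqrt\gamma)k)$ is an integer.

At full accuracy, $\beta^*=1/w$ for $w\ge2$ and $\beta^*=1-w/4$ for $w\le2$. Hence, for $0<\varepsilon\le1/2$, we have $\beta^*\ge1-\varepsilon$ exactly when $M\ge(n-K)/(4\varepsilon k)$. The value $3/4$ in the motivating example is the case $M=w=1$.

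| | $M=1$ | $M=4$ | $M=16$ | $M=64$ |
|---|---|---|---|---|
| $\gamma=1$ | 0.052 | 0.210 | 0.702 | 0.926 |
| $\gamma=0.9$ | 0.143 | 0.274 | 0.718 | 0.929 |
| $\gamma=0.5$ | 0.513 | 0.559 | 0.796 | 0.949 |

*Table 1: $\beta^*$ for $n=224^2$ and $k=K=2500$, the value of $k$ attacked in [1]. No method exceeds $\beta^*$ by more than $10^{-4}$. The matching construction is asymptotic, and its error term is still large at this size.*

### 5.3. Improving Rényi-Robust-Smooth

For the classifier of Section 2, the expected Rényi-Robust-Smooth map with a nonconstant scoring vector ranks brighter pixels strictly higher. To see this, let $x_i>x_l$ and exchange the noise values of pixels $i$ and $l$. The rank of $i$ before the exchange is at least as good as the rank of $l$ after it. With positive probability, these ranks are $1$ and $n$.

If $n\ge2K$, take two disjoint $K$-sets, and for each one the image that is white on it and slightly darker elsewhere. The two images are arbitrarily close and have disjoint top-$k$ sets. So the worst-case robustness of the expected map is $0$.

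Replacing the final top-$k$ step by Algorithm 1 gives a guarantee of nearly $\beta^*$ for any network. Scale the scoring vector so that its entries lie in $[0,1]$.

**Corollary 5 (RDP → Robustness Everywhere).** Let $\grave g$ be a randomized interpretation with values in $[0,1]^n$ that is $(\alpha,\epsilon,L)$-Rényi differentially private for the $\ell_d$ distance, where $\alpha\ge1$. Let $\mu(x)=\mathbb E\,\grave g(x)$, and let $\mu_{[K]}(x)$ be its $K$-th largest entry. For a tolerance $\Delta>0$, run Algorithm 1, with a table as in Theorem 1(ii), on
$$\hat x=\operatorname{clip}\big(1+(\mu(x)-\mu_{[K]}(x))/\Delta\big).$$
Then at most $a$ reported pixels have $\mu_i(x)\le\mu_{[K]}(x)-\Delta$. If $\sqrt{2\epsilon}\le\Delta L_0$, the overlap bound of Theorem 1(ii) holds at every input against $\ell_d$-attacks of size $L$.

*Proof.* We have $\hat x\in\mathcal X$, and $Z(\hat x)$ consists of the pixels with $\mu_i\le\mu_{[K]}-\Delta$. Let $\|x-x'\|_d\le L$. The Rényi divergence of order $\alpha$ between $\grave g(x)$ and $\grave g(x')$ is at most $\epsilon$, so the KL divergence is too. By Pinsker's inequality, each $\mu_i$ moves by at most $\sqrt{\epsilon/2}$, and hence so does $\mu_{[K]}$. Thus $\|\hat x-\hat x'\|_\infty\le\sqrt{2\epsilon}/\Delta\le L_0$. ∎

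No $M$-seed rule that meets this tolerance on all score vectors can guarantee more than $\beta^*+1/(4k)$ under small perturbations of the scores. This is Theorem 1(i) applied to the score vectors $\Delta x$ with $x\in\mathcal X$.

## 6. Conclusions

We determined the best top-$k$ robustness that can be guaranteed at every image, as a function of accuracy and shared randomness. For small objects and small $k/n$, accuracy and robustness trade essentially one for one unless randomness is shared. On the order of $n/k$ seeds are necessary and sufficient to make both large.

The impossibility result is a worst-case statement. It is consistent with image-dependent certificates, and it does not say how often fragile images occur in natural data. The attack size $L_0$ and the error $O(\sqrt{\ln n/k})$ have not been optimized, and their best values remain open.

## References

1. A. Liu, X. Chen, S. Liu, L. Xia, C. Gan. Certifiably robust interpretation via Rényi differential privacy. arXiv:2107.01561.
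2. A. Levine, S. Singla, S. Feizi. Certifiably robust interpretation in deep learning. arXiv:1905.12105.
3. A. Ghorbani, A. Abid, J. Zou. Interpretation of neural networks is fragile. AAAI, 2019.
4. A. Anani, T. Lorenz, M. Fritz, B. Schiele. Pixel-level certified explanations via randomized smoothing. ICML, 2025.
5. H. Fokkema, R. de Heide, T. van Erven. Attribution-based explanations that provide recourse cannot be robust. arXiv:2205.15834.
6. D. Caraker, B. Arnold, D. Rhoads. The attribution impossibility: no feature ranking is faithful, stable, and complete under collinearity. arXiv:2605.21492.
7. R. Liang, J. A. Soloff, R. F. Barber, R. Willett. Assumption-free stability for ranking problems. arXiv:2506.02257.
8. A. Goldberg, G. Fanti, N. B. Shah. Smooth partial lotteries for stable randomized selection. arXiv:2605.20069.
9. J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran. Geometry of rounding: near optimal bounds and a new neighborhood Sperner's lemma. arXiv:2304.04837.
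10. P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. arXiv:2304.02240.
11. Z. Chase, B. Chornomaz, S. Moran, A. Yehudayoff. Local Borsuk–Ulam, stability, and replicability. arXiv:2311.01599.
12. A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak. Tight list replicability bounds via a novel sphere covering theorem. arXiv:2606.06148.
13. M. Hopkins, S. Moran. The role of randomness in stability. arXiv:2502.08007.
14. M. Bendersky, J. Grbić. On the connectivity of the Vietoris–Rips complex of a hypercube graph. arXiv:2311.06407.
15. M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. Journal of Computer and System Sciences 58, 1999.
16. J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
17. C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer, 1998.

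## Appendix A. Proof of Theorem 4

### A.1. Some row always passes

Let $Y$ be a sum of independent $[0,1]$-valued variables with mean $\nu$. The Chernoff bounds [17, Theorem 2.3] state that
$$\Pr[Y\ge\nu+b]\le e^{-b^2/(2\nu+2b/3)},\qquad\Pr[Y\le\nu-b]\le e^{-b^2/(2\nu)}.$$
When $\nu\le k$ and $b\le k$, both are at most $e^{-b^2/(3k)}\le1/(2T+4)$.

Fix a pair $(v,Z)$ arising from an admissible input, and condition on rows $1,\dots,t-1$. Row $t$ must satisfy $t+2\le T+2$ inequalities. The left side of each is a sum of independent $[0,1]$-valued variables, with the following means:

- at most $k$ and at most $a$ in (T1);
- $\|v^{(2)}\|_2^2\le k$ in (T2);
- $\sum_{i\in A_s(v^{(1)})}v_i\le k$ in (T3).

So row $t$ fails with conditional probability at most $1/2$, and all rows fail with probability at most $2^{-T}\le(4J+4)^{-n}$. There are at most $(J+1)^n2^n$ pairs $(v,Z)$. By the union bound, with probability at least $1-2^{-n}$ every admissible input has a passing row. Fix such a table.

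### A.2. Passing rows overlap

Let $t$ and $t'$ be the rows chosen for $(q,Z)$ and $(q',Z')$, and suppose first that $t\ge t'$. Put $I=\{i:|q_i-q_i'|>\theta\}$, so that $|I|\le\theta k$. For $i\notin I$ we have $|v_i-v_i'|\le\theta$, and hence
$$v_i'^{(2)}\le v_i^{(1)}\le\min(v_i,v_i').\tag{6}$$
The inequality in (T3) also holds for $s=t$, because $A_t(v^{(1)})\subseteq A_t(v)$ and $v_i\le1$. Therefore
$$
\begin{aligned}
|A_t(v)\cap A_{t'}(v')|
&\ge|A_t(v)\cap A_{t'}(v^{(1)})|-|I| &&\text{by (6)}\\
&\ge\sum_{i\in A_{t'}(v^{(1)})}v_i-b-|I| &&\text{by (T3) for }v\\
&\ge\sum_{i\in A_{t'}(v'^{(2)})}v_i'^{(2)}-b-2|I| &&\text{by (6)}\\
&\ge\|v'^{(2)}\|_2^2-2b-2|I| &&\text{by (T2) for }v'.
\end{aligned}
$$
Since $v_i'^{(2)}\ge(q_i'-3\theta)_+$, we have $(v_i'^{(2)})^2\ge q_i'^2-6\theta q_i'$. Summing gives $\|v'^{(2)}\|_2^2\ge\|q'\|_2^2-6\theta k$. Step 4 deletes at most $b$ pixels from each set, so the two outputs share at least
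$$\|q'\|_2^2-8\theta k-4b$$
pixels. If $t<t'$, exchanging the two inputs gives the same bound with $q$ in place of $q'$.

Finally, $q$ and $q'$ have equal mass, so
$$\|q\|_2^2-\|q'\|_2^2\le2\sum_i(q_i-q_i')_+=\|q-q'\|_1\le\theta k.$$
In both cases the overlap is at least $\|q\|_2^2-9\theta k-4b$. ∎

## Appendix B. Closed Forms for $\beta^*$

If $N=0$, then $\beta^*=1$. Otherwise put $W=N/r-a$. The $r$-th term of the maximum in (1) equals $w\,\varphi(W)$, where
$$\varphi(W)=\frac{\Psi(W)}{W+a}.$$
This function is zero for $-a<W\le0$ and nondecreasing on $(0,2h]$. On $[2h,\infty)$ it equals $h(W-h)/(W(W+a))$, whose derivative has the sign of $-W^2+2hW+ha$.

Hence $\varphi$ attains its maximum at $W=h+\sqrt{hk}$ and decreases afterwards. The maximum value is $\gamma/(1+\sqrt\gamma)^2$, and it corresponds to $r=N/((1+\sqrt\gamma)k)$. This gives the lower bound in Section 5.2 and its equality case.

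If $w\ge1+\sqrt\gamma$, every $r\le M$ lies on the decreasing branch, so the maximum in (1) is at $r=M$. If $\gamma=1$, then $\varphi$ is nonincreasing on $(0,\infty)$, so the maximum is again at $r=M$. Substituting $r=M$ gives the remaining formulas. ∎
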